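# The cost of discarding consistent measurements in bounded-error state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurate a deterministic state estimator can be if it leaves its memory unchanged whenever a scalar measurement agrees with its current estimate, as set-membership estimators with a switching gain do. The models are linear, time-varying and $n$-dimensional, with disturbances of Euclidean norm at most 1 and state matrices of norm at most $a$, where $a>1$. The output matrices are not known in advance and satisfy $\|F_kF_k^T-I_n\|\le q$, where $0<q<1$. Least squares, which discards nothing, has error at most $(1-q)^{-1/2}$.

The least worst-case error of a discarding estimator is bounded independently of $n$ if and only if $aq<1$. For fixed $a$ and $q$ with $aq>1$, it equals
$$a^n\exp\sqrt{n\,\ln(aq)\,\ln\frac{1-a^{-2}}{1-q^2}}$$
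up to factors polynomial in $n$. The lower bound holds even with unlimited memory, exact outputs and zero initial error. A projection estimator attains it.

## 1 INTRODUCTION

Set-membership estimators assume only that the disturbances are bounded. Many of them use this to save work: a measurement that the current estimate already explains, within the noise bound, is skipped. This test is found in identification [TWS97] and in adaptive filtering [GNKH98].

Becis-Aubry [BA20] builds an ellipsoidal state estimator for time-varying systems on the same test. Its switching gain vanishes on every strip that contains the current estimate, so neither the center nor the shape matrix keeps a trace of that measurement ([BA20], Theorem 4.7 and Remark 4.4). The estimator is recommended for high-dimensional systems. Theorem 5.2 of that paper asserts its input-to-state stability (ISS) under observability and controllability conditions; see also [BA22]. How the ISS gain depends on the dimension is not examined in [BA20].

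Other estimators are not restricted in this way. The stability theory of [CWZ22] concerns filters that use every measurement, and the size-minimizing corrections of [FH82] can act even when the innovation is zero. Event-based estimators exploit the silence of a sensor [SNH13], which requires knowing what that sensor measures.

We ask how far the guarantee of [BA20] could be improved by *any* deterministic estimator that keeps the discarding test. We consider systems with $\|A_k\|\le a$ and $\|F_kF_k^T-I_n\|\le q$ whose sensors are not known in advance. Below the threshold $aq=1$, the best worst-case error is independent of the dimension. At and above the threshold it is exponential. Above the threshold we determine it up to polynomial factors (Theorem 5.2). The same law holds for sporadic measurements that are observable over blocks of fixed length (Corollary 5.3). We know of no earlier lower bound of this kind.

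The closest earlier argument comes from numerical linear algebra. Knyazev and Lashuk [KL07] showed that a well-conditioned preconditioner that changes at each iteration can hold conjugate gradients to the rate of steepest descent. We use their cone geometry, together with the resisting oracle of [NY83]. Without disturbances, these ideas suggest an error $(aq)^n$, reached when the $n$ directions are exhausted. The true error is larger for two reasons.

- Disturbances allow directions to be reused. This gives $a^n=|\det(aI_n)|$, a quantity familiar from data-rate theorems [NE04].
- Slightly tilted sensors make old measurements redundant. This gives the term in $\sqrt n$.

Section 2 states the problem and Section 3 proves the lower bounds. Section 4 presents an estimator, whose stability and optimality are established in Section 5. An explicit example and a conclusion follow. One lemma is proved in the Appendix.

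**Notations and definitions**

1. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathcal B$ is the closed unit ball of $\mathbb R^n$, with $n\ge2$.
2. $\oplus$ is the Minkowski sum, and $\mathcal S-\mathcal S:=\{x-x' : x,x'\in\mathcal S\}$.
3. The numbers $a>1$ and $q\in(0,1)$ are fixed. We put $\rho:=\sqrt{1-q^2}$ and, when $aq\ge1$,
$$g:=\ln(aq),\qquad \sigma:=\ln\frac{1-a^{-2}}{1-q^2},\qquad \Gamma_n:=a^ne^{\sqrt{ng\sigma}}.$$
Both $g$ and $\sigma$ are positive if $aq>1$, and both vanish if $aq=1$.
4. Constants $C$, and those implied by $O(\cdot)$, depend only on $a$ and $q$. The value of $C$ may change from line to line.

## 2 PROBLEM FORMULATION

Consider the system
$$x_k=A_{k-1}x_{k-1}+\eta_{k-1},\qquad y_{k,i}=f_{k,i}^Tx_k+v_{k,i},\qquad |v_{k,i}|\le\gamma_{k,i},\tag{1}$$
where $x_k\in\mathbb R^n$, $i=1,\dots,p_k$ and $\gamma_{k,i}>0$. The columns of $F_k:=[f_{k,1}\cdots f_{k,p_k}]$ are called *sensors*.

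**Assumptions 2.1.** A run of (1) is *admissible* if, for all $k$,

1. $\|A_k\|\le a$;
2. $\|F_kF_k^T-I_n\|\le q$;
3. $\|\eta_k\|\le1$ and $\sum_i\gamma_{k,i}^2\le1$.

The second assumption is uniform observability in one step. Bounds $\varrho_1I_n\le F_kF_k^T\le\varrho_2I_n$ take this form after scaling, with $q=(\varrho_2-\varrho_1)/(\varrho_2+\varrho_1)$.

**Definition 2.1.** A *selective estimator* is a deterministic procedure with a memory of unrestricted size, part of which is its current estimate $\hat x$. It may know $n$, $a$ and $q$. Step $k$ proceeds as follows.

1. It receives $A_{k-1}$ and updates its memory in any manner. Its estimate is then called $\hat x_{k/k-1}$.
2. The triples $(f_{k,i},y_{k,i},\gamma_{k,i})$ are presented in order. If $|y_{k,i}-f_{k,i}^T\hat x|\le\gamma_{k,i}$, the triple is discarded and the memory is unchanged. Otherwise the triple may be used in any manner.
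3. It may update its memory once more, and it outputs $\hat x_k$.

Write $\tilde x_k:=x_k-\hat x_k$ and $\tilde x_{k/k-1}:=x_k-\hat x_{k/k-1}$. Define
$$G_n:=\inf_{\text{selective estimators}}\ \sup\ \|\tilde x_k\|,$$
where the supremum is over all $k$ and all admissible runs with $\hat x_0=0$ and $\|x_0\|\le1$.

**Aims 2.2.** We want to

1. decide when $G_n$ is bounded independently of $n$;
2. find its growth otherwise;
3. give a stable selective estimator that attains this growth.

**Remark 2.1.** The least-squares estimate $(F_kF_k^T)^{-1}F_ky_k$ has error at most $(1-q)^{-1/2}$. It is almost enough to keep $F_kF_k^T$. Let $\delta_{k,i}:=y_{k,i}-f_{k,i}^T\hat x_{k/k-1}$. The estimate
$$\hat x_{k/k-1}+(F_kF_k^T)^{-1}\sum_{|\delta_{k,i}|>\gamma_{k,i}}\delta_{k,i}f_{k,i}$$
has error at most $2(1-q)^{-1/2}$, since the omitted innovations have total norm at most 1. Any growth of $G_n$ therefore comes from forgetting the *directions* of the discarded measurements.

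## 3 Lower bound (choice of the measurements)

### 3.1 Hiding all sensors but one

Fix a selective estimator with $\hat x_0=0$, a horizon $N$, and lengths $\epsilon_1,\dots,\epsilon_{N+1}>0$. We run the estimator with $A_k=aI_n$ and one measurement per step, and decide only afterwards what the state was. An estimator defined only on admissible data is extended arbitrarily for this purpose.

Put $c_0:=0$. For $k=1,\dots,N$, do the following.

1. Let $\hat z_k:=a^{-k}\hat x_{k/k-1}$.
2. Choose $d_k$ of norm $\epsilon_k$, orthogonal to at most $n-1$ earlier vectors that will be specified. Choose its sign so that $d_k^T(c_{k-1}-\hat z_k)\ge0$. Put
$$c_k:=c_{k-1}+d_k,\qquad h_k:=c_k-\hat z_k,\qquad\text{so that }\ \|h_k\|\ge\epsilon_k.\tag{2}$$
3. Choose a unit vector $f_k$ with $f_k^Th_k>0$, and present the triple $(f_k,\ a^kf_k^Tc_k,\ n^{-1/2})$.

Finally, carry out item 2 for $k=N+1$, with $\hat z_{N+1}:=a^{-N}\hat x_N$. Set $d_j:=0$ for $j>N+1$, and
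$$z:=c_{N+1},\qquad r_k:=z-c_k=\sum_{j>k}d_j.$$

**Lemma 3.1.** *Suppose that $z_0=0$ and that $z_1,\dots,z_N$ are points satisfying*
$$a^k\|z_k-z\|\le\frac1{1+a}\qquad(0\le k\le N),\tag{3a}$$
$$f_k^Tz_k=f_k^Tc_k\qquad(1\le k\le N),\tag{3b}$$
$$\rho\,\|z_k-\hat z_k\|\le f_k^Th_k\qquad(1\le k\le N).\tag{3c}$$
*Then there is an admissible run with $A_k=aI_n$, $x_0=\hat x_0=0$, $n$ unit sensors per step and $v_{k,i}=0$, on which*
$$\|\tilde x_N\|\ge a^N\epsilon_{N+1}-\frac1{1+a}.$$

**Proof.** Let $x_k:=a^kz_k$. By (3a), the disturbance
$$\eta_{k-1}=a^k(z_k-z)-a\cdot a^{k-1}(z_{k-1}-z)$$
has norm at most 1. By (3b), the presented output is exactly $f_k^Tx_k$.

Also by (3b), $f_k^T(z_k-\hat z_k)=f_k^Th_k>0$. Let $u_k$ be the unit vector along $z_k-\hat z_k$. Then (3c) gives $f_k^Tu_k\ge\rho$.

At step $k$, insert *before* $f_k$ the $n-1$ sensors of an orthonormal basis of $u_k^\perp$, with exact outputs and noise bounds $n^{-1/2}$. Then
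$$F_kF_k^T-I_n=f_kf_k^T-u_ku_k^T,$$
whose norm is $\sqrt{1-(f_k^Tu_k)^2}\le q$. After step $N$, continue with $F_k=I_n$ and no disturbances. The run is admissible.

By induction on $k$, the estimator behaves as it did in the construction. Indeed, its prediction error $a^k(z_k-\hat z_k)$ is orthogonal to the inserted sensors. Their innovations are zero, so they leave its memory unchanged.

Finally, $\|a^Nz-\hat x_N\|=a^N\|h_{N+1}\|\ge a^N\epsilon_{N+1}$, and (3a) gives the claim. ∎

### 3.2 Above the threshold

Condition (3a) asks the later moves $d_j$ to be almost orthogonal to $f_k$. Exact orthogonality can be kept for about $n$ steps, which allows errors of order $a^n$. To go further, we spend the slack in (3c) on tilting the sensors. About $\sqrt n$ old sensors are then almost in the span of more recent ones, and no longer obstruct the last moves.

**Theorem 3.2.** *Let $aq>1$ and let $n$ be large enough in terms of $a$ and $q$. For every selective estimator there is a run of the kind described in Lemma 3.1 on which*
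$$\|\tilde x_N\|\ge n^{-C}\,\Gamma_n$$
*at a time $N=O(n)$.*

**Proof.**

*1. Parameters.* Let $L$ be the least integer with $q^L\le(1-q)/n$, and let $T:=n-1-2L$. Define $\lambda>0$ and $\omega$ by
$$\rho\Big(\frac1{\sqrt{1-\lambda^2}}+\frac1n\Big)=1,\qquad \rho\Big(\frac1{\sqrt{1-a^{-2}}}+\frac1n\Big)=\omega.\tag{4}$$
We have $L=O(\ln n)$. For large $n$, also $L\le T$, $a^{-1}<\lambda<q$ and $\omega<1$, with
$$\ln(a\lambda)=g+O(1/n),\qquad \ln(1/\omega)=\sigma/2+O(1/n).$$

Put $M_l:=\lceil l\ln(a\lambda)/\ln(1/\omega)\rceil$, and let $t$ be the largest integer with
$$t+M_1+\dots+M_t\le T-L.$$
The left side is $(g/\sigma)t^2+O(t)$, so
$$t=\sqrt{n\sigma/g}+O(1).\tag{5}$$

Let
$$K:=1+\Big\lceil\frac{T\ln a}{\ln(a\lambda)}\Big\rceil,\qquad N:=K+T+t,\qquad R:=\frac{1-q}{1+a}\,a^{T+1},$$
and define the lengths by
$$a^k\epsilon_k:=\begin{cases}R(a\lambda)^{k-K},&1\le k\le K,\\ R,&K\le k\le K+T+1,\\ R(a\lambda)^l,&k=K+T+1+l,\quad 1\le l\le t.\end{cases}$$
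The ratio $\epsilon_{k+1}/\epsilon_k$ is $1/a$ for $K\le k\le K+T$, and $\lambda$ otherwise. It is always at most $q$. Hence
$$\sum_{j\ge k}\|d_j\|\le\frac{\epsilon_k}{1-q}.\tag{6}$$

*2. Moves and sensors.* Choose $d_k$ orthogonal to the last $T$ vectors $f_j$, the last $L$ vectors $d_j$ and the last $L$ vectors $h_j$. These are at most $n-1$ vectors.

Inside $\{K+t+1,\dots,K+T-L\}$, fix disjoint sets $\mathcal I_1,\dots,\mathcal I_t$ with $|\mathcal I_l|=M_l$. Call their elements *tilted steps*. At every other step, take $f_k:=h_k/\|h_k\|$.

For each $l$, keep a vector $s_l$, initially equal to $f_{K+l}$. At a step $k\in\mathcal I_l$, choose a unit vector $f_k$ with
$$f_k^Th_k\ge\omega\|h_k\|,\qquad \|s_l-(f_k^Ts_l)f_k\|\le\omega\|s_l\|,\tag{7}$$
and replace $s_l$ by $s_l-(f_k^Ts_l)f_k$.

Such a vector exists. This is clear if $s_l=0$. Otherwise one of $\pm s_l$ makes an angle at most $\pi/2$ with $h_k$. Rotate $h_k/\|h_k\|$ towards it through the angle $\arccos\omega$, stopping earlier if the two become parallel. The remaining angle is at most $\pi/2-\arccos\omega$, so its sine is at most $\omega$.

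After the last step of $\mathcal I_l$,
$$\|s_l\|\le\omega^{M_l}\le(a\lambda)^{-l},\qquad f_{K+l}-s_l\in\operatorname{span}\{f_i: i\in\mathcal I_l\}.\tag{8}$$

For $1\le k\le N$, put $z_k:=z-(f_k^Tr_k)f_k$. Then (3b) holds.

*3. Condition (3a).* For $k=0$, (6) and the choice of $K$ give $\|z\|\le\epsilon_1/(1-q)\le1/(1+a)$. For $k\ge1$,
$$\|z_k-z\|=\Big|\sum_{j>k+T}f_k^Td_j\Big|.$$
There are three cases.

- If $k\le K$, then (6) bounds $a^k\|z_k-z\|$ by $Ra^{-T-1}/(1-q)=1/(1+a)$.
- If $k>K+t$, every term of the sum is zero.
- If $k=K+l$ with $1\le l\le t$, consider $k+T<j\le N+1$ and $i\in\mathcal I_l$. Then $1\le j-i\le T$, so $d_j\perp f_i$. By (8), $f_k^Td_j=s_l^Td_j$, and therefore
$$a^k\|z_k-z\|\le(a\lambda)^{-l}\,\frac{a^k\epsilon_{k+T+1}}{1-q}=\frac1{1+a}.$$

*4. Condition (3c).* Write $r_k=r'+r''$, where $r':=d_{k+1}+\dots+d_{k+L}$. The terms of $r'$ are orthogonal to one another, to $h_k$ and to $f_k$. Moreover, $\|r''\|\le\epsilon_k/n$ by the choice of $L$, and
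$$z_k-\hat z_k=h_k+r'+(I_n-f_kf_k^T)r''.$$

Let $\mu:=1/a$ at a tilted step and $\mu:=\lambda$ otherwise. Then $\|d_{k+j}\|\le\mu^j\epsilon_k$ for $1\le j\le L$. With (2), this gives
$$\|z_k-\hat z_k\|\le\Big(\frac1{\sqrt{1-\mu^2}}+\frac1n\Big)\|h_k\|.$$
Now (3c) follows from (4), together with (7) at the tilted steps.

*5. Conclusion.* Lemma 3.1 gives $\|\tilde x_N\|\ge R(a\lambda)^t/a-1$. By (5),
$$\ln\big(R(a\lambda)^t\big)=n\ln a+\sqrt{ng\sigma}+O(\ln n).\qquad∎$$

**Remark 3.1.** On strip measurements, the estimator of [BA20] is selective. Give it the disturbance generator matrix $I_n$, whose zonotope contains $\mathcal B$. Theorem 3.2 then bounds from below its error, the longest semi-axis of its ellipsoid, and any ISS gain valid for all these runs at disturbance level 1. No change to the prediction step, to the nonzero values of the gain, or to the representation of the sets can avoid this bound.

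**Remark 3.2.** The proof uses only that measurements with *zero* innovation are discarded. Narrowing the dead zone therefore does not help.

**Remark 3.3.** Neither many outputs nor fast growth is essential. Suppose, as in [BA20], that the estimator predicts by $\hat x_{k/k-1}=A_{k-1}\hat x_{k-1}$ and otherwise moves its estimate only when it uses a triple. Spread each step of the construction over $n$ time steps, with state matrix $a^{1/n}I_n$ and one sensor each. Apply the disturbance, multiplied by $a^{-(n-1)/n}$, at the first of them. The error is parallel to $u_k$ until the last sensor is presented, so the first $n-1$ sensors are still discarded. The same error then occurs with a single output and $\|A_k\|=1+O(1/n)$.

### 3.3 At the threshold

When $aq=1$ there is no slack in (3c), but the disturbances can still increase the error by a constant amount per step.

**Proposition 3.3.** *If $aq=1$, then $G_n\ge a^{n/2}/C-1$.*

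**Proof.** Let $T:=\lfloor(n-1)/2\rfloor$, $N:=\lfloor a^T\rfloor$ and $\epsilon_k:=\kappa ka^{-k}$, where $\kappa>0$ is a small constant. Choose $d_k$ orthogonal to the last $T$ vectors $f_j$ and the last $T$ vectors $d_j$. Take $f_k:=h_k/\|h_k\|$.

Write $r_k=r'+r''$ with $r':=d_{k+1}+\dots+d_{k+T}$. Then $r'\perp f_k$ and $\|z\|\le C\kappa$. Also,
$$\|r'\|\le\kappa a^{-k}\Big(\sum_{j\ge1}(k+j)^2a^{-2j}\Big)^{1/2}\le\frac{\epsilon_k}{\sqrt{a^2-1}}+C\kappa a^{-k},$$
$$\|r''\|\le\frac{\kappa(N+1)a^{-k-T}}{a-1}\le C\kappa a^{-k}.$$

Put $z_k:=c_k+\theta_kr'$, where $\theta_k$ is the largest number in $[0,1]$ with $\|\theta_kr'\|\le\epsilon_k/\sqrt{a^2-1}$. Then (3b) holds, and (3a) holds for $\kappa$ small enough. Finally,
$$\|z_k-\hat z_k\|^2\le\Big(1+\frac1{a^2-1}\Big)\|h_k\|^2=\frac{\|h_k\|^2}{\rho^2},$$
which is (3c). Lemma 3.1 gives an error of at least $\kappa(N+1)/a-1$. ∎

## 4 Upper bound (projection estimator)

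### 4.1 The estimation algorithm

We run the exact set recursion of [Wit68] on the retained measurements only, and project the prediction onto the resulting set. Both operations are classical. Neither $a$ nor $q$ is needed.

**Algorithm 1.** Start from a compact convex set $\mathcal S_0$ containing $x_0$ and $\hat x_0$. For $k=1,2,\dots$:

1. *Prediction.* Set $\hat x_{k/k-1}:=A_{k-1}\hat x_{k-1}$ and $\mathcal S_{k/k-1}:=A_{k-1}\mathcal S_{k-1}\oplus\mathcal B$.
2. *Selection.* Keep the estimate fixed, and retain the triples with $|y_{k,i}-f_{k,i}^T\hat x_{k/k-1}|>\gamma_{k,i}$.
3. *Correction.* Let $\mathcal S_k$ be the intersection of $\mathcal S_{k/k-1}$ with the retained strips $\{x:|y_{k,i}-f_{k,i}^Tx|\le\gamma_{k,i}\}$. Let $\hat x_k$ be the Euclidean projection of $\hat x_{k/k-1}$ onto $\mathcal S_k$.

This estimator is selective. Its sets are compact and convex, and $x_k\in\mathcal S_k$. Both $\hat x_{k/k-1}$ and $\hat x_k$ belong to $\mathcal S_{k/k-1}$.

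Let $F_k'$ collect the retained sensors and $F_k''$ the discarded ones. Since $\sum_i\gamma_{k,i}^2\le1$,
$$\|F_k''^{\,T}\tilde x_{k/k-1}\|\le2,\qquad \|F_k'^{\,T}u\|\le2\quad\text{for all }u\in\mathcal S_k-\mathcal S_k.\tag{9}$$

### 4.2 Effect of one correction

Put
$$\Delta_k:=\hat x_k-\hat x_{k/k-1},\qquad E_k:=\|\tilde x_{k/k-1}\|,\qquad b:=\frac6{1-q}.$$

**Lemma 4.1.** *On every admissible run, Algorithm 1 has the following properties.*

1. *$\|\Delta_k\|^2+\|\tilde x_k\|^2\le E_k^2$ and $\|\tilde x_k\|\le qE_k+C$.*
2. *If $E_k\ge b$, there is a unit vector $\phi_k$ such that*
$$|\phi_k^Tu|\le b\ \text{ for all }u\in\mathcal S_k-\mathcal S_k,\qquad \phi_k^T\Delta_k\ge\rho E_k-C.$$

**Proof.** Let $w:=F_k'F_k'^{\,T}\tilde x_{k/k-1}$. Since $\|F_k\|\le\sqrt2$, Assumptions 2.1 and (9) give
$$\|w-\tilde x_{k/k-1}\|\le qE_k+3,\qquad |w^Tu|\le3E_k\quad\text{for }u\in\mathcal S_k-\mathcal S_k.\tag{10}$$
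Note that $\tilde x_k\in\mathcal S_k-\mathcal S_k$ and $\tilde x_{k/k-1}=\tilde x_k+\Delta_k$.

1\. Since $x_k\in\mathcal S_k$, the projection satisfies $\Delta_k^T\tilde x_k\ge0$. This gives the first inequality. With (10), it also gives
$$\|\tilde x_k\|^2\le\tilde x_k^T\tilde x_{k/k-1}\le(qE_k+3)\|\tilde x_k\|+3E_k.$$
If $\|\tilde x_k\|>qE_k$, division yields $\|\tilde x_k\|\le qE_k+3+3/q$.

2\. Let $s:=q+3/E_k$, so that $s\le(1+q)/2$. By (10), $\|w\|\ge(1-q)E_k/2$. Hence $\phi_k:=w/\|w\|$ satisfies the first claim.

By (10) again, the angle between $w$ and $\tilde x_{k/k-1}$ is acute and its sine is at most $s$. Thus
$$\phi_k^T\tilde x_{k/k-1}\ge E_k\sqrt{1-s^2}\ge\rho E_k-C.$$
Subtracting $\phi_k^T\tilde x_k\le b$ gives the second claim. ∎

### 4.3 Long sequences of large corrections

A large correction crosses the current set in a direction in which the set is long, and leaves it thin in that direction. The next lemma limits how large such corrections can be when they continue for more than $n$ steps.

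**Lemma 4.2.** *Let $t\ge1$ and $m:=n+t$. For $j=1,\dots,m$, let $\mathcal D_j\subset\mathbb R^n$ be bounded, let $\phi_j$ be a unit vector, and let $\alpha_j,\tau_j>0$. Suppose that, for $j<m$, we have $\|A_j\|\le a$, $\tau_{j+1}\le a\tau_j$ and*
$$\mathcal D_{j+1}\subset A_j\{u\in\mathcal D_j:|\phi_j^Tu|\le b\}\oplus b\mathcal B.\tag{11}$$
*Suppose also that each $\mathcal D_j$ contains a vector $\Delta_j$ with*
$$\phi_j^T\Delta_j\ge\alpha_j\|\Delta_j\|+b\sqrt{2m}\,\tau_j.\tag{12}$$
*Then*
$$\prod_{l=1}^t\tau_{n+l}^2\le e\,\Big(1+\frac m{a^2-1}\Big)^t a^{2nt}\prod_{j=1}^m\alpha_j^{-2}.\tag{13}$$

**Proof.** See Appendix A. ∎

## 5 Stability and optimality

**Theorem 5.1.** *On every admissible run, Algorithm 1 satisfies the following.*

1. *If $aq<1$, then $\|\tilde x_k\|\le(aq)^k\|\tilde x_0\|+C$.*
2. *If $aq\ge1$, then, for an integer $m=n+O(\sqrt n)$ depending only on $n$, $a$ and $q$,*
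$$\|\tilde x_k\|\le2^{-\lfloor k/m\rfloor}(aq)^m\|\tilde x_0\|+n^C\Gamma_n.$$

**Proof.** We have $E_k\le a\|\tilde x_{k-1}\|+1$. Lemma 4.1 therefore gives a constant $C_0$ with
$$\|\tilde x_k\|\le aq\|\tilde x_{k-1}\|+C_0.\tag{14}$$
This proves the first statement.

For the second, let $t:=\lceil\sqrt{n\sigma/g}\,\rceil$ if $aq>1$, and $t:=1$ if $aq=1$. Put $m:=n+t$. Since $q<1$ and $t=O(\sqrt n)$,
$$m(aq)^m\le Ca^n.\tag{15}$$
We shall prove that, for $k\ge m$,
$$\|\tilde x_k\|\le\max\big\{n^C\Gamma_n,\ \tfrac12\|\tilde x_{k-m}\|\big\}.\tag{16}$$
The statement follows by iterating (16), and using (14) and (15) for the first $m$ steps.

*1. The error is large throughout the window.* Renumber the times $k-m,\dots,k$ as $0,\dots,m$, and let $X:=\|\tilde x_m\|$. We may assume that $X>\frac12\|\tilde x_0\|$ and that $X\ge C_1a^n$, with $C_1$ a large constant. Put
$$X_j:=\tfrac12X(aq)^{j-m}.$$
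By (15), the choice of $C_1$ makes every $X_j/m$ larger than any prescribed constant. By (14), $X\le(aq)^{m-j}(\|\tilde x_j\|+C_0m)$. Hence $\|\tilde x_j\|\ge X_j$ for $0\le j\le m$, and $E_j\ge X_j$ for $1\le j\le m$.

*2. Lemma 4.2 applies.* Take $\phi_j$ from Lemma 4.1, and $\mathcal D_j:=\mathcal S_{j/j-1}-\mathcal S_{j/j-1}$. Then $\Delta_j\in\mathcal D_j$, and (11) holds because $b\ge2$.

Let $\lambda_j:=\|\tilde x_j\|/E_j$. For $C_1$ large, Lemma 4.1 gives
$$\phi_j^T\Delta_j\ge\Big(1-\frac1{4m}\Big)\rho E_j,\qquad \|\Delta_j\|\le E_j\sqrt{1-\lambda_j^2}.$$
In particular, $0<\lambda_j<1$. So (12) holds with
$$\tau_j:=\frac{\rho X_j}{4mb\sqrt{2m}},\qquad \alpha_j:=\Big(1-\frac1{2m}\Big)\frac{\rho}{\sqrt{1-\lambda_j^2}}.$$
Moreover, $\tau_{j+1}=aq\,\tau_j\le a\tau_j$.

*3. The product of the $\alpha_j$.* Since $\|\tilde x_{j-1}\|\ge m$, we have $E_j\le a(1+1/m)\|\tilde x_{j-1}\|$. Therefore
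$$\prod_{j=1}^m(a\lambda_j)\ge\frac{\|\tilde x_m\|}{e\,\|\tilde x_0\|}\ge\frac1{2e}.$$
The function $u\mapsto\ln(1-e^{2u})$ is concave for $u<0$. Its tangent at $u=-\ln a$ gives
$$\ln(1-\lambda_j^2)\le\ln(1-a^{-2})-\frac2{a^2-1}\ln(a\lambda_j).$$
Summing over $j$, we obtain $\sum_j\ln\alpha_j^{-2}\le m\sigma+C$.

*4. Conclusion.* We have $\ln\tau_{n+l}=\ln X-(t-l)g+O(\ln n)$. Take logarithms in (13) and divide by $2t$:
$$\ln X\le n\ln a+\frac{(t-1)g}2+\frac{m\sigma}{2t}+O(\ln n)=n\ln a+\sqrt{ng\sigma}+O(\ln n).$$
This proves (16). ∎

**Remark 5.1.** If the bounds on $\|\eta_k\|$ and $(\sum_i\gamma_{k,i}^2)^{1/2}$ are $\varepsilon$ instead of 1, and the algorithm uses $\varepsilon\mathcal B$, the additive terms in Theorem 5.1 are multiplied by $\varepsilon$. The theorem is thus an ISS estimate in terms of the known disturbance bounds.

**Theorem 5.2.** *Fix $a>1$ and $q\in(0,1)$. Under Assumptions 2.1, the least worst-case error of a selective estimator behaves as follows when $n\to\infty$.*

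1. *If $aq<1$, then $G_n=O(1)$.*
2. *If $aq=1$, then $\frac n2\ln a-O(1)\le\ln G_n\le n\ln a+O(\ln n)$.*
3. *If $aq>1$, then*
$$\ln G_n=n\ln a+\sqrt{n\,\ln(aq)\,\ln\frac{1-a^{-2}}{1-q^2}}+O(\ln n).$$

**Proof.** The upper bounds follow from Theorem 5.1 with $\mathcal S_0=\mathcal B$, and from (15). The lower bounds are Proposition 3.3 and Theorem 3.2. ∎

We now allow sporadic measurements. Cut time into consecutive blocks of $H$ steps, starting at step 1. Let $\Phi_k$ be the transition matrix from the first step of the block containing $k$ to step $k$.

**Corollary 5.3.** *Fix $H\ge1$ and allow $p_k=0$. Replace the second of Assumptions 2.1 by $\|F_k\|\le2$ and*
$$\Big\|\sum_{k\in\text{block}}\Phi_k^TF_kF_k^T\Phi_k-I_n\Big\|\le q\quad\text{for every block.}$$
*Then Theorem 5.2 holds with $a^H$ in place of $a$, with constants that also depend on $H$.*

**Proof.** Let $\xi_0:=x_0$, and let $\xi_j$ be the state at the first step of block $j$.

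For the lower bounds, take $A_k=aI_n$ and $x_0=0$. Present measurements only at the first step of each block, and apply disturbances only in the transitions to these steps. Then $\xi_j$ obeys (1) with state matrix $a^HI_n$. A selective estimator, observed at these steps, is a selective estimator of $\xi_j$, so Section 3 applies.

For the upper bounds, put $M:=\sqrt H(1+2Ha^H)$. The sequence $\xi_j$ has state matrices of norm at most $a^H$ and disturbances of norm at most $M$. A measurement at step $k$ of block $j$ measures $\xi_j$ with the sensor $\Phi_k^Tf_{k,i}$. The errors of these measurements, stacked over the block, have norm at most $M$.

Run Algorithm 1 on $\xi_j$ with three changes:

- use $\Phi_k\hat\xi_{j/j-1}$ as the current estimate and the output throughout the block;
- replace $\mathcal B$ by $M\mathcal B$;
- replace the retained strips by the single convex constraint that their residual vector has norm at most $M$.

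This estimator is selective. After all lengths are divided by $M$, its sets contain the state and satisfy (9). Together with the Gramian bound, this is all that Lemma 4.1 and Theorem 5.1 use about the measurements. Inside block $j$, the error is at most $a^H\|\xi_j-\hat\xi_{j/j-1}\|+M$. ∎

## 6 NUMERICAL EXAMPLE

The loss is already visible in moderate dimension. Take $a=2$ and $q=4/5$, so that every $F_k$ has condition number at most 3.

**Proposition 6.1.** *For these values, $G_n\ge2^n/14-1/3$ for every $n\ge2$.*

**Proof.** In §3.1, choose $d_k$ orthogonal to the last $n-1$ sensors $f_j$, and take $f_k:=h_k/\|h_k\|$. Let
$$N:=\Big\lceil\frac{(n-1)\ln2}{\ln(8/7)}\Big\rceil,\qquad 2^k\epsilon_k:=\frac{2^n}7\Big(\frac87\Big)^{k-N-1},\qquad z_k:=z-(f_k^Tr_k)f_k.$$
Then (3b) holds and $\epsilon_{k+1}=\frac47\epsilon_k$.

We have $\|z\|\le\frac73\epsilon_1\le\frac13$. If $k+n\le N+1$, then $2^k|f_k^Tr_k|\le\frac73\,2^k\epsilon_{k+n}\le\frac13$. Otherwise $f_k^Tr_k=0$. This gives (3a).

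The vector $z_k-c_k$ is orthogonal to $h_k$ and has norm at most $\frac43\epsilon_k$. So $\|z_k-\hat z_k\|\le\frac53\|h_k\|$, which is (3c) because $\rho=\frac35$. Lemma 3.1 gives the result. ∎

Table 1 evaluates these bounds. The dimensions 10 and 100 are those simulated in [BA20].

| $n$ | Steps $N$ | Error forced on every selective estimator | Least-squares error |
|---|---|---|---|
| 10 | 47 | $\ge72$ | $\le2.24$ |
| 30 | 151 | $\ge7.6\cdot10^{7}$ | $\le2.24$ |
| 100 | 514 | $\ge9.0\cdot10^{28}$ | $\le2.24$ |

*Table 1: Proved bounds for $a=2$ and $q=4/5$.*

## 7 CONCLUSION

Under Assumptions 2.1, a deterministic estimator that forgets consistent measurements has a dimension-free error bound exactly when $aq<1$. When $aq>1$, its best worst-case error is $\Gamma_n$ up to polynomial factors. Recording the Gramian of all the sensors removes this loss.

The lower bounds concern worst-case sensor sequences that are not known in advance. They make no claim about random or known sensors, or about randomized estimators. Two questions remain open: the exact exponent at $aq=1$, and whether a recursion that stores a single ellipsoid can match Algorithm 1, whose sets grow in complexity.

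## A Appendix: proof of Lemma 4.2

We use three standard facts about the ordered eigenvalues of positive semidefinite matrices [HJ13].

- They are monotone in the matrix order.
- Each eigenvalue of $AQA^T$ is at most $\|A\|^2$ times the corresponding eigenvalue of $Q$.
- The $(i+1)$-th largest eigenvalue of $J+\phi\phi^T$ is at most the $i$-th largest eigenvalue of $J$.

### A.1 A comparison recursion of Kalman type

Let $P_1$ be a multiple of $I_n$, large enough that $P_1\ge mI_n$ and $u^TP_1^{-1}u\le b^2$ on $\mathcal D_1$. Given $P_j$, put
$$P_j':=(P_j^{-1}+\phi_j\phi_j^T)^{-1}.$$
Let $\pi_{j,i}$ and $\pi_{j,i}'$, for $i=1,\dots,n$, be the eigenvalues of $P_j$ and $P_j'$ in *increasing* order.

The $i$-th eigenvalue of $A_jP_j'A_j^T+mI_n$ is at most $a^2\pi_{j,i}'+m$. Keeping the eigenvectors and raising the eigenvalues, we obtain a matrix $P_{j+1}$ with
$$P_{j+1}\ge A_jP_j'A_j^T+mI_n,\qquad \pi_{j+1,i}=a^2\pi_{j,i}'+m.\tag{17}$$

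For $W:=[A_jP_j'^{1/2}\ \ \sqrt m\,I_n]$, the matrix $W^T(WW^T)^{-1}W$ is an orthogonal projector. Hence, for all $u$ and $\eta$,
$$(A_ju+\eta)^TP_{j+1}^{-1}(A_ju+\eta)\le u^TP_j^{-1}u+(\phi_j^Tu)^2+\frac{\|\eta\|^2}m.$$
By (11) and induction,
$$u^TP_j^{-1}u\le(2j-1)b^2\le2mb^2\qquad\text{for }u\in\mathcal D_j.\tag{18}$$

### A.2 Effect of a measurement on the short axes

Let $\nu_j$ be the number of eigenvalues of $P_j$ that are at most $\tau_j^2$. Let $\Pi$ be the orthogonal projector onto the span of their eigenvectors. By (18), $\|\Pi\Delta_j\|\le b\sqrt{2m}\,\tau_j$. So (12) implies
$$\|(I_n-\Pi)\phi_j\|\ge\alpha_j.$$
In particular, $\nu_j\le n-1$.

We have $P_j'^{-1}\ge\Pi P_j^{-1}\Pi+\phi_j\phi_j^T$, and the right side has rank $\nu_j+1$. The product of its nonzero eigenvalues is the Gram determinant of $\phi_j$ and the first $\nu_j$ unit eigenvectors of $P_j$, the $i$-th one scaled by $\pi_{j,i}^{-1/2}$. This determinant equals $\|(I_n-\Pi)\phi_j\|^2\prod_{i\le\nu_j}\pi_{j,i}^{-1}$. Consequently,
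$$\prod_{i\le\nu_j+1}\frac1{\pi_{j,i}'}\ge\alpha_j^2\prod_{i\le\nu_j}\frac1{\pi_{j,i}}.$$

Since $P_j\ge mI_n$ and $\|\phi_j\|=1$, we have $1\le1/\pi_{j,1}'\le1+1/m$. For $i<n$, define $\beta_{j,i}:=\pi_{j,i+1}'/\pi_{j,i}$. The third fact above and the last display give
$$\beta_{j,i}\ge1,\qquad \prod_{i\le\nu_j}\beta_{j,i}\le\Big(1+\frac1m\Big)\alpha_j^{-2}.\tag{19}$$

### A.3 Following one axis

Fix $l\in\{1,\dots,t\}$. We follow the eigenvalues $\pi_{l+i,i}$, $i=1,\dots,n$, which track the short axis created at step $l$.

Let $\zeta:=m/(a^2-1)$, so that $m+\zeta=a^2\zeta$. By (17), together with $\pi_{l,1}'\le1$ and $\beta_{j,i}\ge1$,
$$\pi_{l+1,1}+\zeta\le a^2(1+\zeta),\qquad \pi_{l+i+1,i+1}+\zeta\le a^2\beta_{l+i,i}\,(\pi_{l+i,i}+\zeta).$$

Since $\nu_{l+n}\le n-1$, there is a first index $i_l\le n$ with $\pi_{l+i_l,i_l}>\tau_{l+i_l}^2$. Using $\tau_{j+1}\le a\tau_j$, we get
$$\tau_{n+l}^2\le a^{2(n-i_l)}\,\tau_{l+i_l}^2\le(1+\zeta)\,a^{2n}\prod_{i<i_l}\beta_{l+i,i}.\tag{20}$$

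By the minimality of $i_l$, every factor $\beta_{j,i}$ in (20) has $i\le\nu_j$. A pair $(j,i)$ occurs for at most one value of $l$, namely $l=j-i$. Multiply (20) over $l=1,\dots,t$, and apply (19) and $(1+1/m)^m\le e$. This gives (13). ∎
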